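\documentclass[11pt,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}\newcommand{\Z}{\mathbb Z}
\newcommand{\cL}{\mathcal L}\newcommand{\cN}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}\DeclareMathOperator{\sgn}{sign}

\title{Reconstruction of Hidden Learning Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Learners with the same predictions can respond differently to training. We ask whether these responses suffice to reconstruct the learner. For fully connected ReLU networks trained by AdamW with positive weight decay, they do, in polynomial time and with no genericity assumption. Our algorithm chooses examples and learning rates, observes only predictions, and is given one pair of inputs on which the network differs. For every depth and all widths, it returns a network with exactly the same function and exactly the same response to every future training sequence. If the neurons of each hidden layer have distinct nonzero incoming vectors, it returns every weight up to the order of the neurons, including the weights of neurons that never fire. Predictions alone require exponentially many queries, and so does fine-tuning without the given pair. The proof rests on an architecture-independent fact: after one gradient, a learning-rate schedule can write an arbitrary increment to each group of parameters with a common gradient magnitude. The algorithm uses polynomially many bits of precision and learning rates up to three times the inverse weight decay. For nondegenerate analytic models, we also show that responses at arbitrarily small learning rates determine the parameterized model up to signed permutations, which excludes exact low-dimensional closed dynamics.
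\end{abstract}

\section{Introduction}
Training can reveal differences that prediction cannot. Wang \cite{fingerprints} describes a learner by its \emph{fingerprint}, the family of its responses to controlled future training, and shows that this is the coarsest description sufficient for continued learning. The subsequent theory of hidden learning structure \cite{dynamics} studies state changes that preserve present behavior and alter those responses. This leaves the inverse problem. What does the fingerprint of an actual network contain, and can finitely many training experiments compute it?

We solve this problem for ReLU networks under AdamW with positive weight decay. Given two inputs with different predictions, polynomially many fine-tuning queries produce an exact copy of the learner (Theorem~\ref{thm:main}). The network is arbitrary. It may have dead or duplicated neurons, cancelling subnetworks, preactivations that vanish on open sets, or a secret that affects only an exponentially small set of inputs. Its depth and widths are unknown. The running time is polynomial in its size and bit length, counted in bit operations.

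The mechanism starts from an observation in \cite[Appendix A.3]{dynamics}: Adam distinguishes realizations that have the same function and the same feature kernel. We show that this dependence on coordinates is an addressing system. A single step reports the magnitudes of the gradient entries. While the stored moments decay, the learning-rate schedule can assign a separate displacement to each magnitude. Fine-tuning therefore supplies exact parameter writes, and these writes can activate the parts of a network that no available input reaches.

Reconstruction from predictions has a substantial literature. Polynomial guarantees cover one hidden layer with error measured under Gaussian inputs \cite{ckm}, and a class of two-hidden-layer networks in general position \cite{dg}. Attacks on deeper ReLU networks rely on nondegeneracy and on finding the activation boundaries \cite{rk,cjm,canales}. Recent work treats input-convex polynomial networks \cite{tang} and transformers under separation conditions \cite{lin}. For arbitrary deep ReLU networks, prediction queries face both information-theoretic and cryptographic obstructions \cite{bgv,cgkm}. To our knowledge, Theorem~\ref{thm:main} is the first worst-case polynomial-time reconstruction of ReLU networks of arbitrary depth from an interface that gives no direct access to their interior.

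Section~\ref{sec:prelim} fixes the query model. Section~\ref{sec:rw} derives reads and writes from AdamW. Section~\ref{sec:stable} determines which parameters these operations can separate, and Section~\ref{sec:recon} proves the reconstruction theorem. Section~\ref{sec:analytic} treats analytic models at small learning rates. Appendix~\ref{app:boundary} gives the two exponential lower bounds.

\section{Mathematical preliminaries}\label{sec:prelim}
Let $f(\theta,x)\in\R$ be a predictor with parameters $\theta\in\R^p$. Fix known rational constants $\beta_1,\beta_2\in(0,1)$, $\epsilon>0$ and $\lambda\ge0$. Starting from $m_0=v_0=0$, AdamW \cite{adam,adamw} acts coordinatewise by
\begin{equation}\label{eq:adamw}
\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)G_t, &
v_t&=\beta_2v_{t-1}+(1-\beta_2)G_t^2,\\
\theta_t&=(1-\eta_t\lambda)\theta_{t-1}-\eta_tU_t, &
U_t&=\frac{m_t/(1-\beta_1^t)}{\sqrt{v_t/(1-\beta_2^t)}+\epsilon}.
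\end{aligned}
\end{equation}
Here $G_t$ is the batch average of the squared-loss gradient $(f(\theta_{t-1},x)-y)\nabla_\theta f(\theta_{t-1},x)$.

\begin{definition}[Fingerprint and fine-tuning query]
A \emph{continuation} is a finite, possibly empty, sequence of labeled batches and positive learning rates. Its \emph{response} at a test input $x$ is the final prediction $f(\theta_T,x)$. The \emph{fingerprint} of the initial parameter is the family of all responses. A \emph{query} specifies a rational continuation, a rational test input and an integer $\kappa$, and receives the response to within $2^{-\kappa}$. It costs its bit length plus $\kappa$. Every query starts from the same unknown parameter $\theta^\circ$.
\end{definition}

A ReLU network with $L\ge1$ hidden layers computes
\[
h_0=x\in\R^d,\qquad u_l=W_lh_{l-1}+b_l,\qquad h_l=(u_l)_+\quad(l\le L),\qquad f=u_{L+1}\in\R .
\]
All weights and biases are trained, and backpropagation assigns slope zero to the ReLU at zero. We write $u_j,h_j,b_j,W_{jk}$ for the entries belonging to neurons $j,k$. The class $\cN(n,B)$ consists of all such networks with $p+d\le n$ whose parameters are multiples of $2^{-B}$ in $[-2^B,2^B]$. Every network with floating-point weights belongs to such a class.

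A \emph{mask} is a set $S$ of hidden neurons. Replacing the ReLU by the identity on $S$ and by zero elsewhere defines $u^S$, $h^S$, $f^S$ and $g^S=\nabla_\theta f^S$. These are polynomials in $(\theta,x)$ of degree at most $n$. With $\delta^S_j=\partial f^S/\partial b_j$, the entry of $g^S$ at $W_{jk}$ is $\delta_j^Sh_k^S$. A hidden neuron is \emph{active} at $(\theta,x)$ if $u_j>0$. A mask is \emph{compatible} with $(\theta,x)$ if it contains every active neuron and no neuron with $u_j<0$. In that case $u^S=u$ at this point. Backpropagation returns $g^S$ for the mask of active neurons.

\paragraph{Arithmetic conventions.}
Norms are maximum norms unless indicated. A rational vector has \emph{size} at most $b$ if its norm and a common denominator are at most $2^b$. At a point of size $b$, the masked polynomials and their derivatives have size $\poly(n,b)$, so each nonzero value is at least $2^{-\poly(n,b)}$ in magnitude. On a ball of radius $2^b$, they and the true preactivations are $2^{\poly(n,b)}$-Lipschitz. Continued fractions recover a rational number of bounded size from an approximation with polynomially many bits. Constants may depend on $\beta_1,\beta_2,\epsilon,\lambda$.

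\section{Reading and writing through AdamW}\label{sec:rw}
\subsection{Gradient magnitudes as addresses}
A \emph{class} of a vector $g$ is a maximal set $C$ of coordinates on which $|g_i|$ has a common nonzero value $\gamma_C$. Let $\chi_C$ equal $\sgn g_i$ on $C$ and zero elsewhere, and let $\cL(g)$ be the span of the $\chi_C$. An odd function $\Phi$, applied coordinatewise, gives $\Phi(g)=\sum_C\Phi(\gamma_C)\chi_C$.

A \emph{pulse} $g$ at time $t_0$ starts from zero moments, has $G_{t_0}=-g$, and has $G_t=0$ afterwards. The later gradients vanish when each label equals the current prediction. For $t\ge t_0$, \eqref{eq:adamw} gives
\begin{equation}\label{eq:pulse}
U_t=-a_t\frac{g}{|g|+e_t},\qquad
e_t=\epsilon\sqrt{\frac{1-\beta_2^t}{(1-\beta_2)\beta_2^{t-t_0}}},\qquad
a_t=\frac{e_t}{\epsilon}\,\frac{(1-\beta_1)\beta_1^{t-t_0}}{1-\beta_1^t}.
\end{equation}
Thus $e_t\ge\epsilon$. At each step, $e_t$ grows by a factor of at least $\beta_2^{-1/2}$, and $e_t/a_t$ grows by a factor of at least $\beta_1^{-1}$.

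If $g$ is the gradient of a prediction, the derivative of that prediction along $g/(|g|+s)$ is
\begin{equation}\label{eq:read}
\mathcal R_g(s)=\sum_i\frac{g_i^2}{|g_i|+s}=\sum_C\frac{|C|\gamma_C^2}{\gamma_C+s}.
\end{equation}
The poles and residues of $\mathcal R_g$ give all $\gamma_C$ and $|C|$. For rational $g$ with at most $n$ entries, these are computable in polynomial time from $2n$ exact values, by rational interpolation and rational root finding.

\subsection{Exact writes by a learning-rate schedule}
The directions in \eqref{eq:pulse} do not depend on where the parameters have moved. They can therefore be combined without interference from the model's nonlinearity. The combination needs coefficients of both signs, and weight decay supplies them.

\begin{theorem}[Addressed write]\label{thm:write}
Let $\lambda>0$, let a pulse $g$ with $0<\|g\|\le\epsilon$ have $R$ classes, and prescribe a real number $\zeta_C$ for each class. There is a schedule of $O(R^2)$ rates in $[0,2/\lambda]$ that sends every $\theta$ to
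\begin{equation}\label{eq:write}
\frac{\theta+\Phi(g)}{Q},\qquad |Q|\ge1,
\end{equation}
where $\Phi$ is odd and $\Phi(\gamma_C)=\zeta_C$. The schedule, $\Phi$ and $Q$ depend only on $t_0$ and the pairs $(\gamma_C,\zeta_C)$, and \eqref{eq:write} remains valid when the schedule is applied to any other pulse. If these pairs have size $b$, then $|Q|$ and the Lipschitz constant of $\Phi$ are at most $2^{\poly(R,b)}$, uniformly in $t_0$. For $\lambda=0$, \eqref{eq:write} holds with $Q=1$ if rates of either sign are allowed.
\end{theorem}
\begin{proof}
Number the pairs $(\gamma_r,\zeta_r)$, $1\le r\le R$. Choose an integer $D=O(R)$ with $\beta_2^{-D/2}\ge2$ and $\beta_1^{-D}\ge9\cdot4^R$. Only the steps $t_0+kD$, $0\le k\le R$, receive a nonzero rate. Index $a$, $e$ and $\eta$ at these steps by $k$.

Let $\psi_0$ be the polynomial of degree below $R$ with $\psi_0(\gamma_r)=\zeta_r\gamma_r^{-1}\prod_k(\gamma_r+e_k)$. For a number $\Lambda>0$ chosen below, put
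\[
\psi(\gamma)=\psi_0(\gamma)+\Lambda\prod_r(\gamma-\gamma_r),\qquad
w_k=\frac{\psi(-e_k)}{\prod_{j\ne k}(e_j-e_k)},\qquad
\Phi(\gamma)=\sum_k\frac{w_k\gamma}{|\gamma|+e_k}.
\]
Partial fractions give $\Phi(\gamma)=\gamma\psi(\gamma)/\prod_k(\gamma+e_k)$ for $\gamma\ge0$, so $\Phi(\gamma_r)=\zeta_r$. Put $c_k=w_k/a_k$. If $\lambda=0$, take $\eta_k=c_k$.

Suppose $\lambda>0$, and write $c_k=c_k^0+\Lambda c_k^1$. Since $\gamma_r\le e_k$ and $e_{k+1}\ge2e_k$,
\[
\mu_k\le a_k|c_k^1|=\frac{\prod_r(e_k+\gamma_r)}{\prod_{j\ne k}|e_j-e_k|}\le4^R\mu_k,
\qquad \mu_k=\prod_{j>k}\frac{e_k}{e_j}.
\]
Also $\mu_k/\mu_{k-1}=(e_k/e_{k-1})^{R-k+1}\ge e_k/e_{k-1}$. Hence $|c_k^1/c_{k-1}^1|\ge4^{-R}\beta_1^{-D}\ge9$. Choose $\Lambda$ with $\Lambda|c_k^1|\ge2|c_k^0|$ for all $k$ and $\lambda\Lambda|c_0^1|\ge4$. Then $|c_k|\ge3|c_{k-1}|$ and $\lambda|c_0|\ge2$.

Set $Q_{-1}=1$, $Q_k=Q_{k-1}+\lambda c_k$ and $\eta_k=c_k/Q_k$. Induction gives $|Q_{k-1}|\le\lambda|c_k|/2$. It follows that $\lambda\eta_k\in[2/3,2]$ and $|Q_k|\ge|Q_{k-1}|$. Because $1-\lambda\eta_k=Q_{k-1}/Q_k$, the parameter $\theta^{(k)}$ after the $k$th selected step satisfies
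\[
Q_k\theta^{(k)}=Q_{k-1}\theta^{(k-1)}+w_k\frac{g}{|g|+e_k},\qquad \theta^{(-1)}=\theta .
\]
This holds for any pulse, and summation gives \eqref{eq:write} with $Q=Q_R$. Finally, $e_k$ and $a_k$ lie between $2^{-O(R^2)}$ and $2^{O(R^2)}$ uniformly in $t_0$. The displayed formulas therefore allow $\Lambda$, $|w_k|$ and $|Q|$ to be at most $2^{\poly(R,b)}$. The Lipschitz constant of $\Phi$ is at most $\sum_k|w_k|/e_k$.
\end{proof}

The factor $Q$ can be removed. Once the moments have decayed, a step with $\eta\in[2/\lambda,3/\lambda]$ multiplies all parameters by a chosen number in $[-2,-1]$. Both $Q$ and $-Q$ are products of $O(1+\log|Q|)$ such numbers. In particular, if one example has distinct nonzero gradient magnitudes, training on that input alone approximates any prescribed parameter change to any accuracy.

\subsection{An exact interface from approximate predictions}
We now collect these operations for ReLU networks. At a zero preactivation, a numerical error can change the backpropagated gradient. The interface therefore lets an adversary resolve every such tie.

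\begin{definition}[Read--write interface]\label{def:interface}
The interface holds a hidden rational parameter $\theta$, initially $\theta^\circ$.
\begin{itemize}
\item $\textsc{Read}(x)$ selects a mask $S$ compatible with $(\theta,x)$ and returns the pairs $(\gamma_C,|C|)$ of $g^S(\theta,x)$. The mask is not reported and may depend arbitrarily on earlier operations.
\item After a Read at $\theta$, $\textsc{Write}(\zeta,\sigma)$ replaces $\theta$ by $\sigma(\theta+\sum_C\zeta_C\chi_C)$, where $\sigma=\pm1$.
\item $\textsc{Eval}(\zeta,x')$ returns $f(\theta+\sum_C\zeta_C\chi_C,x')$ exactly and leaves $\theta$ unchanged. It needs a preceding Read unless $\zeta=0$.
\end{itemize}
The user may return to any earlier state together with its Read.
\end{definition}

\begin{theorem}[Simulation by fine-tuning]\label{thm:sim}
Let $\lambda>0$. Suppose an algorithm makes at most $b$ interface operations on a network in $\cN(n,B)$, with all states and arguments of size at most $b$. These operations can be simulated by queries in time $\poly(n,b)$, with failure probability at most $1/10$. The queries use one example per step and rates in $(0,3/\lambda]$.
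\end{theorem}
\begin{proof}
An interface state is represented by a continuation, so returning to it means reusing a prefix. Let $\vartheta$ be the parameter actually reached. We keep $\|\vartheta-\theta\|\le1$. Let $M=2^{\poly(n,b)}$ exceed all gradient norms at such points by a sufficiently large constant factor. For a tolerance $\xi$ fixed below, call the optimizer \emph{quiet} if $|m|,\sqrt v\le2\xi$.

\emph{Segments.} Let $\bar g$ be the backpropagated gradient at $(\vartheta,x)$. From a quiet state we implement $\vartheta\mapsto\sigma(\vartheta+\Phi(\bar g))$ for two kinds of function:
\begin{itemize}
\item[(a)] $\Phi$ takes prescribed values at prescribed magnitudes. Use Theorem~\ref{thm:write} with the pulse $\bar g/M$, rescaling the argument of $\Phi$.
\item[(b)] $\Phi(\gamma)=\tau\gamma/(|\gamma|+kM)$, with $0<\tau\le1$ and $1\le k\le2n$. Use the pulse $e_{t_0}\bar g/(kM)$ and one step of rate $c/Q$, where $c=\tau/a_{t_0}$ and $Q=1+\lambda c$.
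\end{itemize}
In both cases the plan continues with $O(\log(1/\xi))$ steps of rate zero, after which $|m|,\sqrt v\le\xi$. It ends with the steps that multiply by $\sigma Q$.

To execute the plan, replace each rate by a rational number in $(0,3/\lambda]$ within $\xi$ of it. Before each step, query the current prediction and choose the label so that the gradient is within $\xi$ of the planned one. This takes $\poly(n,b)+\log(1/\xi)$ bits as long as the run is within distance one of the plan, whose parameters are bounded by $2^{\poly(n,b)}$.

The moment $m_t$ is a weighted average of past gradients, and $\sqrt{v_t}$ is a weighted Euclidean norm of them. Both therefore stay within $2\xi$ of the plan, and $U_t$ stays within $O(\xi)$. Only $\poly(n,b)$ steps have $|1-\eta_t\lambda|>1$, and there the factor is at most $2$. The accumulated error is thus at most $2^{\poly(n,b)}\xi\log(1/\xi)$. For $\xi\le2^{-\poly(n,b)}$ this is at most $\sqrt\xi$, which also justifies the distance assumption by induction. The segment ends in a quiet state.

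\emph{Precision.} Choose $P=\poly(n,b)$ that bounds the sizes of the rational numbers evaluated at interface states below, and the logarithms of all Lipschitz constants used. For a small $\tau_0$, put
\[
H=10bn(2n+1),\qquad \tau_r=2^{-(2P+5)r}\tau_0,\qquad \xi=(\tau_0\tau_H)^2 .
\]
Call a quantity \emph{negligible} if it is at most $2^{\poly(n,b)}\tau_0$, with a polynomial independent of $\tau_0$. Each operation below multiplies $\|\vartheta-\theta\|$ by at most $2^{O(P)}$ and adds at most $4\tau_0$. This distance is therefore negligible throughout. We choose $\tau_0=2^{-\poly(n,b)}$ last, so that every negligible quantity that occurs is below $2^{-2P-2}$. In particular, the active set at $(\vartheta,x)$ is compatible with $(\theta,x)$.

\emph{Read.} Formula \eqref{eq:read} cannot be used immediately, because $f$ need not be differentiable. We first move away from the relevant kinks. Put $\vartheta_0=\vartheta$. In round $r$, choose uniformly among $2n+1$ options: leave the state unchanged, or apply segment (b) with $\sigma=1$, $\tau=\tau_r$ and one of the values of $k$. Call the result $\vartheta_{r+1}$. Each round moves the state by at most $2\tau_r$.

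Call a hidden neuron \emph{clear} in round $r$ if $|u_j(\vartheta_r,x)|>2^{P+2}\tau_r$. It then keeps its sign and remains clear in later rounds. Let $S$ be the active set at $(\vartheta_r,x)$ and $g=g^S(\theta,x)$. Let $\dot u_{jk}$ be the derivative of $u_j^S$ at $(\theta,x)$ along $g/(|g|+kM)$. It is zero or at least $2^{-P}$ in magnitude. Let $\vartheta'$ be the result of option $k$. If $\dot u_{ik}=0$ for every unclear neuron $i$ in the layers below $j$, then
\begin{equation}\label{eq:diff}
\frac{u_j(\vartheta',x)-u_j(\vartheta_r,x)}{\tau_r}=\dot u_{jk}+\text{negligible}.
\end{equation}
This follows by induction over layers. The vector $(\vartheta'-\vartheta_r)/\tau_r$ differs negligibly from $g/(|g|+kM)$. Clear neurons respond linearly as prescribed by $S$. Each earlier unclear neuron changes by $\tau_r$ times a negligible amount, whichever side of zero it is on.

Call the round \emph{good} if $\dot u_{jk}=0$ for all unclear $j$ and all $k$. In a good round, \eqref{eq:diff} at the output gives $\mathcal R_g(kM)$ up to negligible error. Running each option on a copy and rounding yields these $2n$ values exactly, and hence the answer to the Read for the mask $S$.

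In a bad round, choose $k$ witnessing this and an unclear $j$ of lowest layer with $\dot u_{jk}\ne0$. By \eqref{eq:diff}, $|u_j|\ge2^{-P-2}\tau_r>2^{P+2}\tau_{r+1}$ at $\vartheta_r$ or at $\vartheta'$. Thus $j$ becomes clear with probability at least $1/(2n+1)$. The expected number of bad rounds is at most $n(2n+1)$. Stop at a uniformly random round $r<H$, read there, and let $\vartheta_r$ represent $\theta$. This fails with probability at most $1/(10b)$.

\emph{Write and Eval.} Apply segment (a) from the state at which the Read stopped, with $\Phi(\gamma_C)=\zeta_C$. Its gradient $\bar g=g^S(\vartheta,x)$ has the same mask as the Read. The Lipschitz bounds for $g^S$ and $\Phi$ give the stated growth of the error. For Eval, perform this write on a copy, query the prediction and round it to the exact rational value. A union bound over the Reads completes the proof.
\end{proof}

The choice of $M$ can keep every training gradient below Euclidean norm one. Clipping at that norm then has no effect on the simulation.

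\section{Stable learning structure}\label{sec:stable}
A Read returns unlabeled numbers. A class may mix layers, and many parameters may have zero gradient. This section shows that small random writes remove all such coincidences among active neurons, except those caused by an exact symmetry.

\subsection{Writes that retain the original weights}
We must change the network without losing the information to be recovered. It suffices to write on a grid that is arithmetically independent of the original one. Put
\[
N=2n4^B+1,\qquad \Gamma=2^{-B}N/q,
\]
where the integer $q\equiv1\pmod N$ will be taken large.

\begin{lemma}[Modular decoding]\label{lem:decode}
Suppose $\theta\in\sigma\theta^\circ+\Gamma\Z^p$ with a known sign $\sigma$. The value $V$ of a sum of at most $n$ coordinates of $\theta$ determines, in polynomial time, the value $V^\circ$ of the same sum for $\theta^\circ$.
\end{lemma}
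\begin{proof}
The integer $2^BV^\circ$ has magnitude below $N/2$. Moreover $q2^BV$ is an integer congruent to $\sigma2^BV^\circ$ modulo $N$.
\end{proof}

The decoding does not use the identity of the coordinates. Neurons therefore need not be tracked from one Read to the next.

\subsection{Reaching a stable state}
The \emph{test polynomials} are $u_j^S$, $g_i^S$, $g_i^S\pm g_{i'}^S$, and the derivatives of $u_j^S$ along vectors in $\{0,1\}^{p+d}$. Here $S$ ranges over all masks and $j$ includes the output. There are $2^{O(n)}$ of them, each of degree at most $n$.

Fix $\tau\in(0,1]$. A \emph{scan} starts from a point $(\theta,x)$. If $\theta$ is being produced by a Write, let $\cL_0$ be the class space of that Write; otherwise let $\cL_0=0$. Round $0$ adds an independent uniform element of $\Gamma\Z\cap[0,\tau]$ to each input coordinate and to each coefficient of that Write. Round $r\ge1$ performs a Read, with class space $\cL_r$, and then a Write with $\sigma=1$ and fresh coefficients from the same distribution. The scan stops immediately after the Read of a uniformly random round in $\{1,\dots,40n^3\}$. Write $\cL$ for the last class space.

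\begin{lemma}[Stabilization]\label{lem:scan}
There are $\nu,\rho\ge\tau2^{-\poly(n)}$ with the following property. If $\Gamma\le\nu$, then with probability at least $1-1/(20n^2)$, every test polynomial has constant sign (negative, zero or positive) on the $\rho$-ball about the final point in the directions $(\cL_0+\cL)\times\R^d$. This holds for every rule selecting the masks.
\end{lemma}
\begin{proof}
First let $T\ne0$ be a polynomial of degree at most $n$ in $n'$ variables, and let $\omega$ be uniform on $(\Gamma\Z\cap[0,\tau])^{n'}$. Fix a nonzero derivative $\partial^\alpha T$ and an index $i$. By the Schwartz--Zippel lemma \cite{schwartz}, its restriction to the $i$th coordinate line through $\omega$ vanishes identically with probability at most $n\Gamma/\tau$. Otherwise, $\omega_i$ is within $\nu$ of one of its complex roots with probability at most $3n\nu/\tau$.

Outside an event of probability $(n'+1)^{n+1}\cdot4n\nu/\tau$, neither happens for any $\alpha$ and $i$. Logarithmic differentiation then gives $|\partial_i\partial^\alpha T(\omega)|\le(n/\nu)|\partial^\alpha T(\omega)|$. Hence $T(\omega)\ne0$ and $|\partial^\alpha T(\omega)|\le(n/\nu)^{|\alpha|}|T(\omega)|$. Taylor's formula yields
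\begin{equation}\label{eq:sign}
|T(\omega+y)-T(\omega)|\le(e^{1/2}-1)|T(\omega)|<|T(\omega)|\qquad\text{if }\|y\|_1\le\nu/(2n).
\end{equation}

Draw all $n'=O(n^4)$ random coefficients of the scan in advance. A Read has at most $(2n+1)^n$ possible ordered lists of vectors $\chi_C$. For each fixed sequence of lists, the state in round $r$ is an affine function of the coefficients. Apply \eqref{eq:sign} to each test polynomial composed with each of these $2^{\poly(n)}$ affine functions. A composition that is identically zero already has constant sign. For $\nu=\tau2^{-\poly(n)}$, the total exceptional probability is at most $1/(40n^2)$. Since all sequences are included, adaptivity is irrelevant.

By Cramer's rule, a vector $z\in\R^{p+d}$ in the span of some $\{0,\pm1\}$-vectors is a combination of them with coefficient $\ell_1$-norm at most $n\cdot n!\,\|z\|$. Put $\rho=\nu/(2n^2n!)$. Outside the exceptional event, in every round $r$ the signs are constant on the $\rho$-ball in the directions $(\cL_0+\dots+\cL_{r-1})\times\R^d$. The dimension of this sum can increase at most $n$ times. The stopping round therefore has $\cL_r\subseteq\cL_0+\dots+\cL_{r-1}$, except with probability $n/(40n^3)$.
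\end{proof}

We call a final state with this property \emph{stable}. At a stable state, a test polynomial vanishes at the current point exactly when it vanishes on the whole affine space with the stated directions.

\subsection{Gradient classes are neuron classes}
Consider a partition of a set $A$ of hidden neurons into \emph{cells}, each contained in one layer. Each input coordinate and the output count as singleton cells. A \emph{block} $J\times K$ consists of the weights from a cell $K$ to a cell $J$ of the next layer. The partition is \emph{equitable} if biases are constant on cells and each block has constant row sums and constant column sums. We denote the common bias by $b_J$ and the common row sum by $w_{JK}$.

\begin{theorem}[Structure of a stable state]\label{thm:cells}
Let $(\theta,x)$ be stable, with Read mask $S$ and active set $A$. Suppose $\nabla_xf^S(\theta,x)\ne0$. Then $A$ meets every hidden layer and has an equitable partition with the following properties.
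\begin{itemize}
\item[(i)] The classes of the Read are exactly the blocks and the bias sets of the non-input cells. The gradient has a single sign on each class.
\item[(ii)] From $O(n^2)$ Evals one can compute the layer and cardinality of every cell, the role and sign of every class, and all $w_{JK}$ and $b_J$.
\end{itemize}
\end{theorem}
\begin{proof}
Omit the superscript $S$, and write $\equiv$ for equality of polynomials on $\Omega=(\theta+\cL)\times\R^d$. The space $\cL$ is defined by those equations $z_i=0$ and $z_i=\pm z_{i'}$ that $g$ satisfies at the current point. By stability, $g$ satisfies them throughout $\Omega$. Thus
\begin{equation}\label{eq:invariant}
g(\theta',x')\in\cL\qquad\text{for all }(\theta',x')\in\Omega .
\end{equation}
Stability also gives $u_j\equiv0$ for $j\in S\setminus A$.

\emph{Leading coefficients.} For a hidden layer $l$, let $c_l=\ip{\delta_l}{h_l}$. The difference $f-c_l$ does not depend on the input. Hence $c_l\not\equiv0$, and $A$ meets layer $l$. Fix $(\theta',x')\in\Omega$. By \eqref{eq:invariant}, the line $\theta'+tg(\theta',x')$ lies in $\theta+\cL$. Along it, $W_l$ changes by $t\delta_lh_{l-1}^\top$ and $b_l$ by $t\delta_l$. For a neuron $j$ of hidden layer $l$ and any input $y$, multiplying these rank-one terms gives
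\begin{align}
[t^{L+1-l}]\ \delta_j(\theta'+tg)&=h_j\prod_{l<i\le L}c_i,\label{eq:back}\\
[t^{l}]\ u_j(\theta'+tg,y)&=\delta_j\,(1+\ip{x'}{y})\prod_{1\le i<l}c_i.\label{eq:forw}
\end{align}
Here $[t^k]$ extracts a coefficient, and the right sides are evaluated at $(\theta',x')$. The products are nonzero polynomials on $\Omega$, so they may be cancelled from identities.

For $j\in S\setminus A$, \eqref{eq:forw} gives $\delta_j\equiv0$. Such a neuron contributes to neither the forward nor the backward pass on $\Omega$. We may therefore replace $S$ by $A$.

For $j\in A$ we have $h_j\not\equiv0$, so \eqref{eq:back} shows that $\delta_j$ has degree exactly $L+1-l$ on $\Omega$. The output has $\delta=1$, of degree zero. Equation \eqref{eq:forw} then shows that $h_j$ depends on the input. Suppose $\delta_j\equiv\pm\delta_{j'}$ with $j,j'\in A$. By degree, the neurons lie in the same layer. By \eqref{eq:back}, $h_j\equiv\pm h_{j'}$ with the same sign. Both activations are positive at $(\theta,x)$, so the sign is plus. Define cells by the relation $\delta_j\equiv\delta_{j'}$. Each cell $J$ then has a common $\delta_J$ and a common $h_J$.

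\emph{Classes.} By stability, two coordinates share a class exactly when their gradient entries are nonzero polynomials that agree up to sign on $\Omega$. The nonzero entries are $\delta_J$ on the biases of $J$ and $\delta_Jh_K$ on the block $J\times K$. The former do not depend on the input and the latter do. The biases of each cell therefore form a class with a single sign.

We may consequently differentiate identities on $\Omega$ along the common bias of a hidden cell $K$, or along an input coordinate $K$. Denote this derivative by $\partial_K$. It annihilates every $\delta_J$. Also $\partial_Kh_K=1$, while $\partial_Kh_{K'}=0$ for every other cell $K'$ in the same or a lower layer. Suppose $\delta_Jh_K\equiv\pm\delta_{J'}h_{K'}$, with $K'$ not above $K$. Applying $\partial_K$ forces $K'=K$ and then $J'=J$. This proves (i).

\emph{Equitability.} For $j\in J$ and $K$ in the preceding layer, the row sum is $\partial_Ku_j$, which does not depend on $j$. Neither does $b_j=u_j-\sum_Kw_{JK}h_K$. For $k$ in a hidden cell $K$,
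\[
\delta_K\equiv\sum_J\delta_J\sum_{j\in J}W_{jk}.
\]
If the next layer is the output, this is the column-sum condition. Otherwise choose a cell $I$ in the layer after $J$, and differentiate along the indicator of $I\times J$, which lies in $\cL$. The right side becomes $|I|\delta_I\sum_{j\in J}W_{jk}$, and the left side does not depend on $k$. Since $\delta_I\ne0$ at $(\theta,x)$, the column sums are constant.

\emph{Computation.} On the $\rho$-ball, $F(\zeta,y)=f(\theta+\sum_C\zeta_C\chi_C,x+y)$ agrees with the masked polynomial. It is affine in each variable separately. Finite differences therefore give its mixed second derivatives at zero exactly. Let $s_C$ be the sign of class $C$, and give input variables sign $+1$. For a block $C=J\times K$ and a cell $K'$, the mixed derivative is
\begin{equation}\label{eq:hess}
F_{CK'}=s_Cs_{K'}|C|\,\delta_J\,\partial_{K'}h_K .
\end{equation}
If $K'$ lies below $K$, then $\partial_{K'}h_K\not\equiv0$: when $t$ is added to every weight of every block, its leading coefficient counts paths and is positive. By stability it is nonzero at $(\theta,x)$. Thus $F_{CK'}\ne0$ exactly when $K'=K$ or $K'$ lies below $K$.

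The bias classes are now recognized as those whose mixed derivatives with all inputs vanish. The sets $\{K':F_{CK'}\ne0\}$ then determine the hidden layers successively, starting from the inputs, together with the source cell $K$ of each block. The remaining bias class is the output. The target $J$ of a block is identified by $|F_{CK}|/|C|=|\delta_J|=\gamma_J$, since different classes have different magnitudes.

For hidden $K$ we have $h_K>0$. Hence $F_{CK}=s_K|C||\delta_J|$ gives $s_K$, and then $\delta_K=s_K\gamma_K$ and $h_K=\gamma_C/\gamma_J$. These values and $x$ give all block signs. For hidden $J$, \eqref{eq:hess} applied to a block $I\times J$ and a cell $K$ just below $J$ gives $w_{JK}$. For the output cell, $w_{JK}=|K|\delta_K$. Finally $b_J=u_J-\sum_Kw_{JK}h_K$, where $u_J$ is $h_J$ or the prediction.
\end{proof}

Equations \eqref{eq:back} and \eqref{eq:forw} exchange forward and backward signals. They show that an active neuron cannot remain invisible to learning, even if its outgoing weights are initially zero or cancel those of another neuron. It remains to reach the inactive neurons.

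\section{Exact reconstruction}\label{sec:recon}
\subsection{Structure that no continuation can reveal}
\begin{definition}[Reduction]
Let a set $A$ meeting every hidden layer have an equitable partition. A hidden neuron $j\notin A$ is \emph{null} if $b_j=0$ and $\sum_{k\in K}W_{jk}=0$ for every cell $K$ of the preceding layer. If all hidden neurons outside $A$ are null, the associated \emph{reduction} deletes them and replaces each weight by the mean of its block. A network is \emph{separated} if, within each hidden layer, the incoming vectors $(W_{j\cdot},b_j)$ are nonzero and pairwise distinct.
\end{definition}

\begin{proposition}[Reductions preserve all learning responses]\label{prop:reduction}
A network and any of its reductions have the same fingerprint. A separated network is its own only reduction.
\end{proposition}
\begin{proof}
Let $E$ be the difference between the original block weights and their means. It has zero row and column sums on each block. Run a continuation on both networks and put $\Pi_t=\prod_{s\le t}(1-\eta_s\lambda)$. We claim that at each time:
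\begin{itemize}
\item the parameters and moments of the reduction are constant on blocks and cells;
\item on these coordinates, the original network has the same moments, and its parameters differ by $\Pi_tE$;
\item every other parameter is $\Pi_t$ times its initial value and has zero moments.
\end{itemize}
Assume this at time $t$ and fix any input. By induction over layers, the zero row sums make the activations on cells agree, and every null neuron has preactivation zero. Its activation and backward signal are then zero. The zero column sums make the backward signals on cells agree. The gradients therefore agree and are constant on blocks and cells, and they vanish elsewhere. Equation \eqref{eq:adamw} gives the claim at time $t+1$, and all predictions agree.

For the last assertion, suppose every neuron of one layer is a singleton cell, as holds for the inputs. In the next layer, a null neuron has zero incoming vector, and two neurons in one cell have equal incoming vectors. A separated network has neither. Induction completes the proof.
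\end{proof}

\subsection{Recovering every other part of the learner}
\begin{theorem}[Worst-case reconstruction from fine-tuning]\label{thm:main}
Let $\lambda>0$. There is a randomized algorithm that receives $n$, $B$, query access to an unknown network $\theta^\circ\in\cN(n,B)$, and two inputs $x_a,x_b$ of size at most $B$ with $f(\theta^\circ,x_a)\ne f(\theta^\circ,x_b)$. It runs in time $\poly(n,B)$, using one example per step and learning rates in $(0,3/\lambda]$. With probability at least $4/5$, it outputs a reduction of $\theta^\circ$, up to the order of neurons within layers.

The output then computes the same function on $\R^d$ and has the same response to every continuation. If $\theta^\circ$ is separated, the output has exactly its architecture, weights and biases.
\end{theorem}
\begin{proof}
We describe an algorithm for the interface. It makes at most $2n^2$ scans, so all end in stable states with probability at least $9/10$. Assume that they do. All Write coefficients lie in $\Gamma\Z$, so Lemma~\ref{lem:decode} always applies. At most $n+1$ scans lead to any one state. Their total random displacement, plus one rounding to the grid, is at most $\Delta=41n^3(n+1)\tau$ per coordinate. We choose $\tau$ below, and then $\Gamma\le\nu\le\tau$ by Lemma~\ref{lem:scan}.

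\emph{A starting point.} Put $z=x_b-x_a$. Call $t$ \emph{critical} if it is the zero of a nonconstant affine function $t\mapsto u_j^S(\theta^\circ,x_a+tz)$ for some $j$ and $S$. Critical values have denominators at most $2^P$, with $P=\poly(n,B)$. Bisect $[0,1]$ exactly $2P+1$ times, always keeping a half whose endpoint predictions differ. The final interval contains at most one critical value. If this value is interior, it is at least $2^{-3P-1}$ from both endpoints. The prediction therefore has nonzero slope on one of the two end subintervals of length $2^{-3P-2}$. Find that subinterval by Evals, and let $x_0$ be the input at its midpoint.

This midpoint is not critical. Every mask compatible with $(\theta^\circ,x_0)$ therefore stays compatible nearby on the line, and has $\ip{\nabla_xf^S}{z}\ne0$. Run a scan from $(\theta^\circ,x_0)$. For $\Delta\le2^{-\poly(n,B)}$, its final mask is one of these masks and the derivative remains nonzero. Theorem~\ref{thm:cells} applies.

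\emph{The maintained state.} We keep a stable state to which Theorem~\ref{thm:cells} applies, with active set $A$. Apart from global sign changes and scan noise, only biases of neurons in $A$ have been altered. Equal row sums, column sums or biases in $\theta$ decode to equal values. The current partition is therefore equitable for $\theta^\circ$, and we know its original values $w^\circ_{JK}$ and $b_J^\circ$. Below, ``null'' refers to $\theta^\circ$ and this partition.

\emph{Testing a layer.} Suppose all neurons outside $A$ in hidden layers below $l$ are null. Let $K_1,\dots,K_c$ be the cells of layer $l-1$. For $\sigma=\pm1$, define a \emph{nominal} point by taking the parameters $\sigma\theta^\circ$ and replacing the biases on $A$ as follows.
\begin{itemize}
\item If $l=1$, use the input $(N,N^2,\dots,N^d)$. Otherwise use input zero, and prescribe activation $N^i$ on $K_i$ and activation $1$ on all lower hidden cells. The biases $b_J=h_J-\sigma\sum_Kw^\circ_{JK}h_K$ achieve this, because the null neurons have preactivation zero.
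\item In hidden layers $l,\dots,L$, give every cell the bias $n2^BY+1$, where $Y\ge1$ bounds the activations of the preceding layer. These cells have preactivation at least $1$, whatever the unknown weights are. The bound $3n2^BY$ then holds for the whole layer.
\end{itemize}
All these biases are computable and at most $2^{\poly(n,B)}$, independently of $\tau$. At the nominal point, a neuron $j\notin A$ of layer $l$ has preactivation
\begin{equation}\label{eq:test}
\sigma\Bigl(b_j^\circ+\sum_{i=1}^cN^i\sum_{k\in K_i}W^\circ_{jk}\Bigr).
\end{equation}
After multiplication by $2^B$, the coefficients of the powers of $N$ are integers of magnitude below $N$. Thus \eqref{eq:test} vanishes only if $j$ is null. Otherwise it is at least $2^{-B}$ for one choice of $\sigma$.

For each $\sigma$, return to the maintained state. Use one Write to obtain the global sign $\sigma$ and to bring each cell bias within $\Gamma$ of its nominal value. This is possible because the current biases and class signs are known. Run a scan from this Write, at the nominal input. It ends within $\Delta$ of the nominal point. Choose $\tau=2^{-\poly(n,B)}$ so that this changes every preactivation by less than $2^{-B}$. The new active set then contains $A$. If layer $l$ has a non-null neuron outside $A$, it also contains that neuron for one of the two signs.

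Theorem~\ref{thm:cells} applies to both new states. Indeed, $\cL_0$ contains the indicator of all old blocks, and the new mask $S$ contains $A$. Along that direction, the coefficient of $t^{L+1}$ in $\partial f^S/\partial x_1$ is the positive number of paths through $A$. By stability, this test polynomial is nonzero at the final point. We can therefore count the new active neurons.

\emph{Termination.} Test $l=1,\dots,L$ in order. If a test enlarges the active set, maintain its final state and restart at $l=1$. If neither test at layer $l$ does so, every neuron outside $A$ in that layer is null, and the next layer may be tested. There are at most $n$ passes, each with at most $2L\le n$ scans. In the last pass, all neurons outside $A$ are found to be null. Output the network with $|J|$ neurons for each cell $J$, biases $b_J^\circ$ and block weights $w^\circ_{JK}/|K|$. This is a reduction of $\theta^\circ$.

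The algorithm makes $\poly(n,B)$ operations, and all states and arguments have size $\poly(n,B)$. Theorem~\ref{thm:sim} simulates it with additional failure probability $1/10$. Runs exceeding the polynomial bounds are stopped. Proposition~\ref{prop:reduction} gives the remaining assertions.
\end{proof}

\begin{corollary}[Fingerprints of separated networks]\label{cor:perm}
Let $\lambda>0$. Two separated networks in $\cN(n,B)$ that compute nonconstant functions have the same fingerprint if and only if they differ by permutations within hidden layers.
\end{corollary}
\begin{proof}
Permutations commute with \eqref{eq:adamw}. Conversely, choose two rational inputs with different predictions, enlarging $B$ if necessary. Answer queries identically for the two networks. The algorithm succeeds for each with probability above $1/2$, so some run succeeds for both.
\end{proof}

The fingerprint thus retains the scale of each neuron, components installed with zero output as in \cite[Theorem 4.2]{dynamics}, and neurons that are inactive on every input. None of these is determined by the function.

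\section{Analytic models at small learning rates}\label{sec:analytic}
Large rates make the preceding algorithm efficient. For analytic models, the underlying information is already present at arbitrarily small rates, with or without weight decay. The two models below may have unrelated architectures, and $X$ is any input set.

\begin{theorem}[Rigidity of AdamW responses]\label{thm:analytic}
Let $\lambda\ge0$ and $\eta_{\max}>0$. Let $f:\R^p\times X\to\R$ and $f':\R^{p'}\times X\to\R$ be real analytic in their parameters. Suppose the functions $\partial_if(\theta,\cdot)$ are nonzero and pairwise distinct up to sign, and the functions $\partial_if'(\theta',\cdot)$ are nonzero. The two learners have the same responses to all continuations with rates at most $\eta_{\max}$ if and only if $p=p'$ and a signed permutation matrix $P$ satisfies
\begin{equation}\label{eq:rigid}
f(c\theta+z,\cdot)=f'(c\theta'+Pz,\cdot)\qquad\text{for all }z\in\R^p,
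\end{equation}
for every $c\in\R$ when $\lambda>0$, and for $c=1$ when $\lambda=0$.
\end{theorem}
\begin{proof}
Under \eqref{eq:rigid}, the states $c\theta+z$ and $c\theta'+Pz$ have equal predictions and gradients related by $P$. The update \eqref{eq:adamw} commutes with signed permutations, so this relation persists with $c=\prod_{s\le t}(1-\eta_s\lambda)$.

Conversely, a real vector space is not a finite union of proper subspaces. There are therefore finitely many inputs $x_i$ and coefficients $\alpha_i$ such that $g=\sum_i\alpha_i\nabla f(\theta,x_i)$ has distinct nonzero magnitudes, and the corresponding vector $g'$ has no zero entry. The initial predictions agree. For each $s>0$, a common batch thus produces the pulses $\epsilon g/s$ and $\epsilon g'/s$ at time one. The derivative of $\sum_i\alpha_if(\theta_1,x_i)$ at $\eta_1=0$ is $-\lambda\ip g\theta+\mathcal R_g(s)$. Comparing poles and residues gives $p=p'$ and $g'=Pg$ for a signed permutation $P$.

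Rescale $\alpha$ so that $\|g\|\le\epsilon$. Apply the pulses $g$ and $Pg$, using the common predictions as all later labels. After $T$ steps the states are $c(\eta)\theta+z(\eta)$ and $c(\eta)\theta'+Pz(\eta)$, where $c$ and $z$ are polynomials in the rates. Their predictions agree on an open set of rates, and hence on all of $\R^T$ by analyticity. All classes of $g$ are singletons, so Theorem~\ref{thm:write} realizes every displacement $z$. This proves \eqref{eq:rigid} for $\lambda=0$.

For $\lambda>0$, it gives the states $(\theta+z)/Q$ and $(\theta'+Pz)/Q$. Append $k$ steps of rate zero and one step with $1-\eta\lambda=cQ$. As $k\to\infty$, the states tend to $c(\theta+z)$ and $c(\theta'+Pz)$. This proves \eqref{eq:rigid} for $c\ne0$, and continuity gives $c=0$.
\end{proof}

\begin{corollary}[No exact low-dimensional learning state]\label{cor:closed}
Let $f$ and $\theta$ be as in Theorem~\ref{thm:analytic}, and suppose the functions $\partial_if$ are linearly independent on $\R^p\times X$. If a continuous map $\Psi$ from a neighborhood of $\theta$ to $\R^k$ determines all responses with rates at most $\eta_{\max}$, then $k\ge p$.
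\end{corollary}
\begin{proof}
Near $\theta$, the vector $g$ in the preceding proof keeps its signs and its order of magnitudes. Two nearby points with equal responses therefore have $P=I$. By \eqref{eq:rigid}, their difference is a period of $f$. The periods form a closed subgroup of $\R^p$. It contains no line, by linear independence, and is therefore discrete. Thus $\Psi$ is injective on a smaller neighborhood, and invariance of domain gives $k\ge p$.
\end{proof}

The existence of low-dimensional closed dynamics is left open in \cite[Section 8.3]{dynamics}. Under these hypotheses, any such continuous description of AdamW must be approximate or must restrict the permitted data or schedules.

\section{Discussion and conclusions}
\subsection{Relation to earlier work}
The fingerprint and its abstract minimality are due to \cite{fingerprints}. Hidden structure as a target of intervention, and its dependence on the optimizer, are developed in \cite{dynamics}. Those works do not compute the predictive state of a network from its responses, and the interventions in \cite{dynamics} use direct access to the parameters. Here the interventions are produced by training and are used to compute that state.

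Identifiability of ReLU parameters from the function is studied in \cite{gm}, for generic parameters and up to rescaling. Yi and You \cite{yi} analyze the directions reachable by gradient steps, and those detectable by later steps, in linear networks. Adam's equivariance under signed permutations is well known; see \cite{singh}. Theorem~\ref{thm:analytic} supplies a converse.

Learning by internal intervention has precedents in value-injection queries for circuits \cite{angluin} and in fault attacks on networks \cite{sniff}. Both assume the ability to alter internal values. Using step sizes to interpolate a prescribed function goes back to Richardson iteration \cite{young}, where the variable is an eigenvalue of a fixed matrix. Equitable partitions of matrices are standard \cite{grohe}, as is the persistence of identical neurons under training \cite{collapse}. Proposition~\ref{prop:reduction} is an elementary form of these facts. The contribution is the converse, that every other part of the network can be found efficiently.

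\subsection{Limits and further questions}
Theorem~\ref{thm:main} is a complexity result and does not describe a practical attack. It uses learning rates of order $1/\lambda$, far above ordinary practice, and a polynomial precision that exceeds standard floating-point formats. It assumes a scalar output, squared loss, zero initial moments, and weight decay on all parameters. It does not cover the LoRA experiments of \cite{dynamics}. Theorem~\ref{thm:analytic} allows small rates and general analytic architectures, but gives no running-time bound.

We have not determined whether worst-case polynomial reconstruction is possible with $\eta_t\lambda<1$ at every step, with $\lambda=0$ and positive rates, or under plain SGD. Each case needs a substitute for Theorem~\ref{thm:write}.

\subsection{Conclusion}
In the query model studied here, one pair of distinguishable inputs turns AdamW fine-tuning access into full knowledge of a ReLU learner. What remains hidden consists of neuron order, null neurons, and zero-sum variations within equitable blocks. No continuation can detect any of these, and everything else is recovered in polynomial time.

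\appendix
\section{Boundary examples}\label{app:boundary}
The following variant of the standard hidden-bump construction \cite{ckm,bgv} shows that Theorem~\ref{thm:main} needs both training and the initial pair of inputs.

\begin{proposition}[Two exponential obstructions]
For each $d\ge2$ and each setting below, there are $2^d$ nonconstant networks in $\cN(O(d^2),O(\log d))$ with the following property. An algorithm submitting at most $T$ training and test inputs in total recovers the function of a uniformly chosen member with probability at most $(T+1)2^{-d}$.
\begin{itemize}
\item[(i)] Arbitrary fine-tuning queries are allowed, but no pair $x_a,x_b$ is given.
\item[(ii)] A pair $x_a,x_b$ with different predictions is given, but only the empty continuation is allowed.
\end{itemize}
\end{proposition}
\begin{proof}
For $s\in\{\pm1\}^d$, take first-layer preactivations $s_ix_i$ and $s_ix_i-1$ for $i\le d$, together with the constants $1$ and $-1$. The second layer has one neuron, with zero bias and preactivation
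\[
u=\sum_i\bigl[(s_ix_i)_+-(s_ix_i-1)_+\bigr]-(d-\tfrac12)(1)_++(d+1)(-1)_+ .
\]
The output is $u_+$. It equals $1/2$ at $x=s$ and vanishes outside the open orthant of $s$.

Multiply all parameters by $c$. For $c\ge0$, the second-layer preactivation becomes $c^2u$. For $c<0$, it becomes
\[
-c^2\Bigl(\sum_i\bigl[(-s_ix_i)_+-(1-s_ix_i)_+\bigr]+d+1\Bigr)\le-c^2 .
\]
As long as no submitted input lies in the orthant of $s$, this neuron is inactive. Only the output bias then receives a gradient, and weight decay multiplies the other parameters by a common factor. The responses are those of a trainable constant and do not depend on $s$.

Fix the algorithm's random choices and run it against that constant model. Its inputs meet at most $T$ open orthants. For every other $s$, the actual run is identical, and its output is correct for at most one of them. This proves (i).

For (ii), add one neuron to each hidden layer so that $(x_1)_+$ is added to the output. The pair $x_a=0$, $x_b=(1,0,\dots,0)$ has predictions $0$ and $1$ for every $s$. Outside the orthant of $s$, all predictions equal $(x_1)_+$, and the same count applies.
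\end{proof}

\end{document}
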